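# A Short Proof of Byrne's Bounds on the Largest Singular Value of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the following theorem of Byrne. Let $A$ be a complex $I$ by $J$ matrix, let $0\le a\le 2$, and put

$$c_{aj}=\sum_{i=1}^I|A_{ij}|^a,\qquad r_{ai}=\sum_{j=1}^J|A_{ij}|^{2-a}.$$

Then every eigenvalue of $A^\dagger A$ is at most each of the numbers

$$\max_i\sum_{j=1}^J c_{aj}|A_{ij}|^{2-a},\qquad \max_j\sum_{i=1}^I r_{ai}|A_{ij}|^{a},\qquad \max_{i,j}\,c_{aj}r_{ai}.$$

The proof exchanges two indices in one sum and compares the arithmetic and geometric means of two numbers. It does not call on Cauchy's inequality. The same calculation repairs the proof of Byrne's corollary on rescaled matrices. We also include short proofs of the resulting convergence theorems for suitably weighted and relaxed simultaneous methods and, for consistent systems, block-iterative methods.

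## 1 Introduction and Notation

Large sparse systems $Ax=b$, with $I$ equations and $J$ unknowns, are often solved by some variant of Landweber's iteration

$$x^k=x^{k-1}+\gamma A^\dagger(b-Ax^{k-1}). \tag{1.1}$$

To choose the step length $\gamma$ one needs an upper bound for $L=\rho(A^\dagger A)$, the largest eigenvalue of $A^\dagger A$, preferably one that can be read from the entries of $A$.

Schur [14] bounded $L$ by the product of the largest absolute row sum and the largest absolute column sum of $A$; see [6, Section 3]. Van der Sluis and van der Vorst [15] used sums of the powers $|A_{ij}|^a$ and $|A_{ij}|^{2-a}$ to rescale $A$ to have norm at most one, a scaling also used by Pock and Chambolle [13]. Byrne [2] adapted the argument of [15] to bound $L$ itself. His result is Theorem 2.1 below.

The simplest proof of the full theorem that we know is Byrne's own. He passes from an eigenvector $v$ to $w=Av$, splits each $|A_{ij}|$ as $|A_{ij}|^{a/2}|A_{ij}|^{1-a/2}$, applies Cauchy's inequality to each entry of $A^\dagger w$, and regroups. This is the pattern of the usual proof of the Schur test.

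There are two other routes. For $a=1$ it is enough to bound $L$ by the largest absolute row sum of $A^\dagger A$ or $AA^\dagger$, as Schur and Nikiforov [11] do. This is very short, but does not give the whole theorem: for $A=(1\;\;4)$ the largest row sum of $A^\dagger A$ is $20$, while the corresponding bound for $a=0$ is $17$. For general $a$ one can use a theorem of Peperko [12, Theorem 4.4], which gives $L\le\rho(Q^TP)$ for $P_{ij}=|A_{ij}|^{2-a}$ and $Q_{ij}=|A_{ij}|^a$, and then take row sums of $PQ^T$ and $Q^TP$. That theorem rests in turn on inequalities for Hadamard geometric means.

In this paper we write the bound out as a sum and pair each term with the one obtained by exchanging two indices. The exponent $a$ cancels from the product of each pair, and the theorem follows. The pairing is an old device: it underlies Lagrange's identity and Cauchy's proof of his inequality [3], and Peperko's proof contains a related exchange of two Hadamard factors. Our contribution is only to apply it directly to Byrne's bounds. We have not seen this done, although so short an argument may be folklore. We claim no novelty for the statements.

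Throughout, $A^\dagger$ is the conjugate transpose of $A$, and $\|\cdot\|$ is the Euclidean norm. As in [2], we take $0^0=0$. We write $s_j$ for the number of non-zero entries in column $j$ and $\nu_i$ for the length of row $i$. *Blocks* are sets $B_1,\dots,B_N$, possibly overlapping, whose union is $\{1,\dots,I\}$. The rows of $A$ and entries of $b$ indexed by $B_n$ form $A_n$ and $b^n$. We put $L_n=\rho(A_n^\dagger A_n)$, and $s_{nj}$ counts the non-zero entries in column $j$ of $A_n$. Finally, $n(k)$ is the member of $\{1,\dots,N\}$ congruent to $k$ modulo $N$.

## 2 The Upper Bounds for $L$

For $a$ in $[0,2]$, let

$$c_{aj}=\sum_{i=1}^I|A_{ij}|^a,\qquad r_{ai}=\sum_{j=1}^J|A_{ij}|^{2-a},$$

with maxima $c_a$ and $r_a$, and let

$$p_{ai}=\sum_{j=1}^Jc_{aj}|A_{ij}|^{2-a},\qquad q_{aj}=\sum_{i=1}^Ir_{ai}|A_{ij}|^{a}.$$

**Theorem 2.1** ([2]) *For every complex matrix $A$ and every $a$ in $[0,2]$,*

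$$L\le\max_i p_{ai},\qquad L\le\max_j q_{aj},\qquad L\le c_ar_a.$$

**Proof:** For $x\in\mathbb C^J$, put $T_{ij\ell}=|A_{ij}|^a|A_{i\ell}|^{2-a}|x_j|^2$. The geometric mean of $T_{ij\ell}$ and $T_{i\ell j}$ is $|A_{ij}x_j|\,|A_{i\ell}x_\ell|$, so

$$\|Ax\|^2\le\sum_{i,j,\ell}|A_{ij}x_j|\,|A_{i\ell}x_\ell|\le\sum_{i,j,\ell}\frac{T_{ij\ell}+T_{i\ell j}}{2}=\sum_{i,j,\ell}T_{ij\ell}=\sum_jq_{aj}|x_j|^2. \tag{2.1}$$

A unit eigenvector of $A^\dagger A$ for $L$ now gives $L\le\max_jq_{aj}\le c_ar_a$. Replacing $A$ by $A^\dagger$ and $a$ by $2-a$ turns the $q_{aj}$ into the $p_{ai}$. It leaves $L$ unchanged, since $AA^\dagger$ and $A^\dagger A$ have the same non-zero eigenvalues. ∎

Apart from the triangle inequality, the only estimate in (2.1) is $\sqrt{st}\le(s+t)/2$. No entry or row sum appears in a denominator, so zero entries, zero rows and the endpoints $a=0,2$ need no separate treatment.

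To see what has been saved, let $A$ be a single row with non-zero entries, and take $a=0$. Then (2.1) reads

$$\Big|\sum_jA_{1j}x_j\Big|^2\le\Big(\sum_j|A_{1j}|^2\Big)\Big(\sum_j|x_j|^2\Big),$$

and its steps are the classical proof of Cauchy's inequality. Thus the general estimate takes no more steps than that proof of the inequality which [2] quotes. The splitting into half powers and the separate application of that inequality drop out. The saving is modest, since the original proof is already short, and a reader who counts Cauchy's inequality as free will find the two proofs comparable in length.

The two bounds for sparse matrices in [2] are both instances of the theorem. The second is proved separately there, as Theorem 2.2.

**Corollary 2.1** ([2]) *We have*

$$L\le\max_i\sum_{j=1}^Js_j|A_{ij}|^2\qquad\text{and}\qquad L\le\max_j\sum_{i:\,A_{ij}\ne0}\nu_i^2 .$$

**Proof:** For $a=0$ we have $c_{0j}=s_j$ and $r_{0i}=\nu_i^2$. ∎

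**Corollary 2.2** ([2], [15]) *Let $\alpha_i$ and $\beta_j$ be positive, and let $G_{ij}=\sqrt{\alpha_i}\,A_{ij}\sqrt{\beta_j}$. Then $\rho(G^\dagger G)\le1$ if, for some $a$ in $[0,2]$,*

$$\alpha_ir_{ai}\le1\quad\text{and}\quad\beta_jc_{aj}\le1\qquad\text{for all } i \text{ and } j, \tag{2.2}$$

*or if*

$$\alpha_i\sum_{j=1}^Js_j\beta_j|A_{ij}|^2\le1\qquad\text{for all } i. \tag{2.3}$$

**Proof:** Assume (2.2). The exchange of $j$ and $\ell$ in (2.1) leaves $i$ fixed, so we may give the terms with index $i$ the weight $\alpha_i$. For any $z$, putting $x_j=\sqrt{\beta_j}z_j$, we get

$$\|Gz\|^2=\sum_i\alpha_i|(Ax)_i|^2\le\sum_{i,j}\alpha_ir_{ai}|A_{ij}|^a|x_j|^2\le\sum_jc_{aj}\beta_j|z_j|^2\le\|z\|^2 .$$

Under (2.3), apply the first bound of Corollary 2.1 to $G$. ∎

The case (2.2) is Corollary 2.8 of [2]. The proof given there, in the version dated January 21, 2009, asserts that $c_{aj}(G)r_{ai}(G)\le1$ for all $i$ and $j$, where the sums are formed from $G$. This can fail. Take $A=(1\;\;4)$, $a=1$, $\alpha_1=1/5$ and $(\beta_1,\beta_2)=(1,1/4)$. Then (2.2) holds and $G=(1\;\;2)/\sqrt5$, but the product for $j=2$ is $6/5$. The proof above avoids this step.

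## 3 The Convergence Theorem

The bounds are applied through the next theorem; see also Jiang and Wang [9]. In place of the cluster points used in [2], we use the fact that successive differences of the iterates tend to zero. This is the idea of Kakutani's lemma, as used by Netyanun and Solmon [10] for products of projections; see [7, Section 4.2].

**Theorem 3.1** ([2]) *Suppose that $Ax=b$ has a solution, that $L_n\le1$ for every $n$, and that $\epsilon\le\lambda_k\le2-\epsilon$ for some $\epsilon>0$ and all $k$. Then, for every $x^0$, the sequence*

$$x^k=x^{k-1}+\lambda_kA_n^\dagger(b^n-A_nx^{k-1}),\qquad n=n(k), \tag{3.1}$$

*converges to the solution nearest to $x^0$.*

**Proof:** Call that solution $\hat x$, and put $e^k=x^k-\hat x$ and $y^k=A_{n(k)}e^{k-1}$. Then

$$e^k=e^{k-1}-\lambda_kA_{n(k)}^\dagger y^k.$$

Since $e^0$ is orthogonal to the null space of $A$, every $e^k$ lies in the range of $A^\dagger$. Since $L_n\le1$,

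$$\|e^{k-1}\|^2-\|e^k\|^2=2\lambda_k\|y^k\|^2-\lambda_k^2\|A_{n(k)}^\dagger y^k\|^2\ge\epsilon^2\|y^k\|^2 .$$

Summing over $k$ shows that $y^k\to0$, and hence that $e^k-e^{k-1}\to0$.

Fix $n$. For each $k$, choose $m$ in $\{k+1,\dots,k+N\}$ with $n(m)=n$. Then

$$A_ne^k=y^m-A_n(e^{m-1}-e^k)\to0,$$

because $e^{m-1}-e^k$ is a sum of fewer than $N$ successive differences. The blocks cover all the rows, so $Ae^k\to0$. As $A$ is one-to-one on the finite-dimensional range of $A^\dagger$, we conclude that $e^k\to0$. ∎

## 4 Simultaneous Algorithms

When every equation is used at every step, the system need not be consistent.

**Theorem 4.1** *Let the positive numbers $\alpha_i$ and $\beta_j$ satisfy (2.2) or (2.3), and let the $\lambda_k$ be as in Theorem 3.1. For every $b$ and $x^0$, the sequence*

$$x_j^k=x_j^{k-1}+\lambda_k\beta_j\sum_{i=1}^I\alpha_i\overline{A_{ij}}\big(b_i-(Ax^{k-1})_i\big) \tag{4.1}$$

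*converges. Among the minimizers of $\sum_i\alpha_i|b_i-(Ax)_i|^2$, its limit is the one with the least value of $\sum_j\beta_j^{-1}|x_j-x_j^0|^2$.*

**Proof:** With $z_j=x_j/\sqrt{\beta_j}$ and $d_i=\sqrt{\alpha_i}\,b_i$, the step becomes

$$z^k=z^{k-1}+\lambda_kG^\dagger(d-Gz^{k-1}).$$

It is unchanged if we replace $d$ by its orthogonal projection $d'$ onto the range of $G$. The system $Gz=d'$ is consistent, and its solutions are the minimizers of $\|d-Gz\|$. By Corollary 2.2, Theorem 3.1 applies to it with $N=1$. ∎

Suppose that $A$ has no zero row or column. Then the theorem covers the following methods.

**SIRT and SART:** The SIRT weights [15], $\alpha_i=r_{ai}^{-1}$ and $\beta_j=c_{aj}^{-1}$, satisfy (2.2). SART [1] is the case of $a=1$ and non-negative $A$.

**CAV:** The weights of [5], $\alpha_i=(\sum_js_j|A_{ij}|^2)^{-1}$ and $\beta_j=1$, satisfy (2.3).

**CARP1 and simultaneous DROP:** The weights $\alpha_i=w_i\nu_i^{-2}$ and $\beta_j=s_j^{-1}$ of [4] satisfy (2.3) when $0<w_i\le1$. CARP1 [8] has $w_i=1$.

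## 5 Block-Iterative Algorithms

In the block-iterative case we let the row weights depend on the block, and keep the column weights fixed.

**Theorem 5.1** *Suppose that $Ax=b$ has a solution, and let the $\lambda_k$ be as in Theorem 3.1. For each $n$, let the positive numbers $\alpha_{ni}$, $i\in B_n$, and $\beta_j$ satisfy (2.2) or (2.3) for the matrix $A_n$. Then, for every $x^0$, the sequence*

$$x_j^k=x_j^{k-1}+\lambda_k\beta_j\sum_{i\in B_n}\alpha_{ni}\overline{A_{ij}}\big(b_i-(Ax^{k-1})_i\big),\qquad n=n(k), \tag{5.1}$$

*converges to the solution with the least value of $\sum_j\beta_j^{-1}|x_j-x_j^0|^2$.*

**Proof:** Put $z_j=x_j/\sqrt{\beta_j}$, and form the system whose $n$th block consists of the equations

$$\sum_j\sqrt{\alpha_{ni}}\,A_{ij}\sqrt{\beta_j}\,z_j=\sqrt{\alpha_{ni}}\,b_i,\qquad i\in B_n.$$

This system is equivalent to $Ax=b$, and its iteration (3.1) is (5.1). By Corollary 2.2 each block has norm at most one, so Theorem 3.1 applies. ∎

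Again suppose that $A$ has no zero row or column. The BICAV method (see [2, Section 5.2]) uses $\alpha_{ni}=(\sum_js_{nj}|A_{ij}|^2)^{-1}$ and $\beta_j=1$. Block-iterative DROP [4], with unit weights, uses $\alpha_{ni}=\nu_i^{-2}$ and $\beta_j^{-1}\ge\max_ns_{nj}$. Both satisfy (2.3) on each block. The choice $\alpha_{ni}=r_{1i}^{-1}$ and $\beta_j^{-1}\ge\max_n\sum_{i\in B_n}|A_{ij}|$ satisfies (2.2) with $a=1$, and gives a block-iterative SART; compare [9].
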